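\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb,amsthm,amsmath}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\renewcommand{\thelemma}{S\arabic{lemma}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\var}{\operatorname{var}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\osc}{\operatorname{osc}}
\newcommand{\ch}{\mathcal{H}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\ve}{\boldsymbol{\varepsilon}}

\title{Sharp Variance and Minimax Acceptance Rules for\\ Kernel Discrepancy-Based Rerandomization}
\author{Claude}
\date{Autonomous unpublished manuscript}

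\begin{document}
\maketitle

\begin{abstract}
This paper determines the variance of the difference-in-means estimator under kernel discrepancy-based rerandomization, for which Li and Kang gave an upper bound.
For any fixed number of treatment groups and small acceptance probabilities, under a condition on the spectrum of the kernel matrix, the covariate part of the variance equals the loss of a kernel ridge regression up to a factor $1+o(1)$.
The formula is uniform over all outcome functions.
It improves the covariate term of the known bound by the effective dimension of the kernel, a diverging factor, and the improved bound is attained.
With a randomized threshold, the formula holds in finite samples without the spectral condition.
We also construct a discrepancy that is asymptotically minimax, including the constant, among all acceptance rules with the same acceptance probability.
For polynomially decaying spectra all constants are explicit, and the acceptance probability may be exponentially small in a power of the sample size.
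\end{abstract}

\section{Introduction}

A controlled experiment compares $L$ treatments by dividing $N$ test units among them.
Chance imbalance of the covariates inflates the variance of the comparison.
Rerandomization limits the imbalance by keeping only a fraction $p$ of the possible assignments.
This paper asks how much precision is gained for a given $p$, and which assignments should be kept.

Morgan and Rubin (2012) formalized rerandomization with the Mahalanobis distance, and Li, Ding and Rubin (2018) found the limit law of the estimator.
Other quadratic criteria were studied by Branson and Shao (2021), Lu et al.\ (2023) and Schindl and Branson (2024), and for factorial experiments by Han and Deng (2026).
In particular, Schindl and Branson give the limiting variance for any quadratic form and prove optimality properties of the Euclidean distance among quadratic forms.
They treat two groups and take the large-sample limit with the dimension and $p$ fixed.
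Wang and Li (2022) allow $p\to0$ and a growing dimension for the Mahalanobis distance, provided that $p$ dominates a Berry--Esseen error.

To balance nonlinear functions of the covariates, Li and Kang (2019) proposed accepting an assignment when its kernel discrepancy is below a threshold.
Their main result bounds the covariate part of the variance by a multiple of the threshold, for every $L$ and every outcome function in the reproducing kernel Hilbert space (RKHS).
The bound charges each assignment for its own worst outcome function.
As Kallus (2018, 2021) explains, the worst case of a randomized design can be smaller, because one function has to serve for all assignments.
To our knowledge, the size of this gap for kernel rerandomization has not been determined.

Outside rerandomization, the Gram--Schmidt Walk design has a variance bounded by a ridge regression loss (Harshaw et al., 2024), and it has kernel versions (Harshaw, 2021; Cytrynbaum, 2026).
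Guo, Spielman and Zhang (2026) obtain its subgaussian guarantee from an Ising model with specially chosen interactions.
These designs can be sampled in polynomial time, and they allow a ridge penalty smaller than ours by a logarithmic factor.
Their guarantees do not describe the uniform law on a set of acceptable assignments or the role of $p$.

In this paper, we replace the bound of Li and Kang by a formula with vanishing relative error.
Theorem~\ref{thm:soft} gives it in finite samples for a randomized threshold.
Theorem~\ref{thm:hard}, the main result, gives it for their design without modification, and Corollary~\ref{cor:sharp} is the resulting sharp form of their bound.
Theorem~\ref{thm:minimax} identifies an asymptotically minimax rule among all acceptance rules, quadratic or not.
For the $\mathcal L_2$-discrepancy with two groups and one equally spaced covariate, the known bound, the true worst-case risk and the minimax risk are asymptotically
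\[
\frac{1}{8\log(1/p)},\qquad \frac{1}{16\log^2(1/p)},\qquad \frac{4}{9\pi^2\log^2(1/p)},
\]
throughout the range $1\ll\log(1/p)\ll\sqrt{N/\log N}$.

The proofs start from a Fourier integral of a product of cosines, a standard device in statistical physics and in discrepancy theory (see Hoberg and Rothvoss, 2019).
We show that the integrand is essentially log-concave, whatever the rank of the kernel.
We then pass to a fixed threshold by exponential tilting and a local limit theorem, in the manner of Bahadur and Ranga Rao (1960).

\section{Preliminary: Kernel Discrepancy and Its Spectrum}

Let $z_1,\dots,z_N\in\Omega$ be fixed covariates, and let $K$ be a positive semidefinite kernel on $\Omega$ with RKHS $\ch$.
The discrepancy between empirical distributions $F'$ and $F''$ is
$D(F',F'';K)=\|\int K(\cdot,z)\,d(F'-F'')(z)\|_{\ch}$.
The variation $V(f)$ of $f\in\ch$ is its distance from the constants if $1\in\ch$, and is $\|f\|_\ch$ otherwise.
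Define
\[
v_i=K(\cdot,z_i)-\frac1N\sum_{k=1}^NK(\cdot,z_k),\qquad \kappa=\max_i\|v_i\|_\ch,\qquad \Sigma=\frac1N\sum_{i=1}^Nv_i\otimes v_i .
\]
Let $\lambda_1\ge\lambda_2\ge\cdots$ be the positive eigenvalues of $\Sigma$, with orthonormal eigenfunctions $\psi_j\in\ch$, and set $\lambda_j=0$ beyond the rank.
They are the eigenvalues of the doubly centered kernel matrix divided by $N$.
For $\rho>0$, put
\[
h_j=\frac{\lambda_j}{\lambda_j+\rho},\qquad d_1=\sum_jh_j,\qquad d_2=\sum_jh_j^2,\qquad J=\sum_j\{-\log(1-h_j)-h_j\}.
\]
The number $d_1$ is the usual effective dimension.
The kernel ridge regression loss of a function $f$ is
\begin{equation}\label{eq:ridge}
R_\rho(f)=\min_{c\in\R,\;g\in\ch}\Big[\frac1N\sum_{i=1}^N\{f(z_i)-c-g(z_i)\}^2+\rho\|g\|_\ch^2\Big].
\end{equation}
Only the values $f_i=f(z_i)$ matter, and they may be arbitrary real numbers.
If $f\in\ch$, minimizing in each eigendirection gives
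\begin{equation}\label{eq:ridgeH}
R_\rho(f)=\rho\sum_jh_j\langle f,\psi_j\rangle_\ch^2\le\rho h_1V(f)^2,
\end{equation}
with equality at $f=\psi_1$.
Here we used that $\psi_j\perp1$ when $1\in\ch$, so that $V(\psi_j)=1$.

\section{Difference-in-means Estimator}

Let $N=Ln$ with $L\ge2$.
An assignment $X\in\{1,\dots,L\}^N$ puts $n$ units in each group, and $\E_0$ denotes expectation under complete randomization.
We write $F_q$ and $F$ for the empirical covariate distributions of group $q$ and of all units.
The model is that of Li and Kang (2019).

\begin{assumption}\label{ass:model}
Under treatment $q$, unit $i$ has response $\alpha_q+f(z_i)+\epsilon_i$.
The errors are independent of each other and of the assignment, with mean zero and variance $\sigma^2$.
\end{assumption}

An \emph{acceptance rule} is a function $\phi(X)\in[0,1]$.
Candidates are drawn by complete randomization, and each is accepted with probability $\phi(X)$ until one is kept.
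The acceptance probability is $p=\E_0\phi$.
The resulting design has density $\phi/p$, and its expectation is written $\E_\phi$.
We call $\phi$ \emph{symmetric} if relabeling the groups leaves it unchanged.

Let $\hat\alpha_q$ be the mean response in group $q$, and let
\[
\Delta_{qq'}(f)=\int f\,d(F_q-F_{q'}),\qquad \cE_{qq'}(\phi,f)=\frac n2\,\E_\phi\big[\Delta_{qq'}(f)^2\big].
\]
For a symmetric rule, $\hat\alpha_q-\hat\alpha_{q'}$ is unbiased and
\begin{equation}\label{eq:var}
\var(\hat\alpha_q-\hat\alpha_{q'})=\frac2n\{\cE_{qq'}(\phi,f)+\sigma^2\}.
\end{equation}
For other rules the right side is the mean squared error.
The design affects only $\cE_{qq'}$.
We define its worst-case risk as
\[
\cW(\phi)=\max_{q<q'}\ \sup_{f\in\ch,\;V(f)\le1}\cE_{qq'}(\phi,f).
\]

The balance criterion of Li and Kang is
\begin{equation}\label{eq:M}
M=\sum_{q=1}^LD^2(F_q,F;K)=\frac1L\sum_{q<q'}D^2(F_q,F_{q'};K)=\frac1L\sum_{q<q'}\sum_j\Delta_{qq'}(\psi_j)^2 .
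\end{equation}
The second equality is their Theorem 2, and the third is Parseval's identity.
For the rule $\phi=1\{M\le a\}$ and $f\in\ch$, their Theorem 3 states that
\begin{equation}\label{eq:LK}
\sum_{q<q'}\var(\hat\alpha_q-\hat\alpha_{q'})\le aL\,V(f)^2+\frac{\sigma^2L(L-1)}n .
\end{equation}
By symmetry, this is the statement $\cW(\phi)\le na/(L-1)$.

\section{Variance under Rerandomization based on Discrepancy}

We first consider the rule $\phi_\rho=\exp\{-nM/(2\rho)\}$.
It compares $M$ with an exponential threshold of mean $2\rho/n$, redrawn for every candidate.
Put
\[
\delta=\Big(1+\frac{\kappa^2}{\rho}\Big)\frac{\log(2n)}n .
\]
All proofs are given in the Supplementary Material.

\begin{theorem}\label{thm:soft}
There are universal constants $c,C>0$ with the following property.
For every kernel, all covariates, every $L\ge2$ and every $\rho$ with $\delta\le c$,
\[
|\cE_{qq'}(\phi_\rho,f)-R_\rho(f)|\le C\delta\,R_\rho(f)\qquad\text{for all $f$ and all $q\ne q'$.}
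\]
\end{theorem}

For large $n$ one may take $\rho$ of order $\kappa^2\log n/n$.
By \eqref{eq:ridgeH}, the covariate part of \eqref{eq:var} is then $O(\kappa^2V(f)^2\log n/n^2)$, whatever the number of covariates or groups.

For a fixed threshold, we consider a sequence of experiments with $n\to\infty$.
The covariates, the kernel and $\rho$ may all depend on $n$.
We write $x\sim y$ when $x/y\to1$.

\begin{assumption}\label{ass:spec}
The number of groups $L$ is fixed, $\delta\to0$, $d_2\to\infty$, and $d_1=O(d_2)$.
\end{assumption}

These quantities can be computed before the experiment, and none of them involves $f$.

\begin{theorem}\label{thm:hard}
Under Assumption~\ref{ass:spec}, let $\phi=1\{M\le a\}$ with $a\sim(L-1)\rho d_1/n$.
Then the acceptance probability is positive for large $n$ and satisfies $\log(1/p)\sim(L-1)J/2$.
Moreover,
\begin{equation}\label{eq:main}
\cE_{qq'}(\phi,f)=\{1+o(1)\}R_\rho(f),
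\end{equation}
uniformly over all functions $f$ and all $q\ne q'$.
\end{theorem}

Substituting \eqref{eq:ridgeH} and \eqref{eq:main} into \eqref{eq:var} gives the sharp form of \eqref{eq:LK}.

\begin{corollary}\label{cor:sharp}
Under Assumption~\ref{ass:model} and the conditions of Theorem~\ref{thm:hard}, $\cW(\phi)\sim\rho h_1$.
Uniformly over $f\in\ch$,
\[
\sum_{q<q'}\var(\hat\alpha_q-\hat\alpha_{q'})\le\{1+o(1)\}\frac{h_1}{d_1}\,aL\,V(f)^2+\frac{\sigma^2L(L-1)}n ,
\]
and this is an equality for $f=\psi_1$.
\end{corollary}

We make four remarks.
First, $h_1\le1$ and $d_1\to\infty$, so the first term of \eqref{eq:LK} is too large in order of magnitude.
The permitted imbalance is spread over about $d_1$ directions, and a given $f$ sees only one.

Second, \eqref{eq:main} covers misspecified kernels.
Taking $g=0$ in \eqref{eq:ridge} shows that the design is asymptotically never worse than complete randomization.

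Third, by symmetry, a contrast $\sum_qc_q\hat\alpha_q$ with $\sum_qc_q=0$ has variance $\sum_qc_q^2/2$ times \eqref{eq:var}.
In a $2^s$ factorial experiment, each estimated factorial effect thus has variance $(4/N)[\{1+o(1)\}R_\rho(f)+\sigma^2]$.

Fourth, the condition $d_1=O(d_2)$ cannot simply be deleted.
If the kernel matrix is the identity and $\rho=N^{-2/3}$, the other conditions hold.
But then $nM=L-1$ for every assignment and $\rho d_1<1$, so the threshold $(L-1)\rho d_1/n$ accepts nothing.

\section{Different Discrepancies}

\subsection{Minimax Discrepancy}

The criterion $M$ restricts every eigendirection, including those whose variance is already below the worst-case level.
Given $\rho$, we remove these directions and shrink the others:
\[
K^*(z,z')=\sum_jh_j^*\,\psi_j(z)\psi_j(z'),\qquad h_j^*=\Big(1-\frac\rho{\lambda_j}\Big)_+ .
\]
Weights of this kind are familiar from reverse water-filling and from the minimax filter of Pinsker (1980).
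A star marks a quantity computed from $(K^*,\rho)$.
The eigenvalues for $K^*$ are $(\lambda_j-\rho)_+$, so this convention agrees with the definition of $h_j^*$.
Also $\kappa^*\le\kappa$.
The risk $\cW$ always refers to the original space $\ch$.

\begin{theorem}\label{thm:minimax}
Suppose that $(K^*,\rho)$ satisfies Assumption~\ref{ass:spec}.
Let $\phi^*=1\{M^*\le(L-1)\rho d_1^*/n\}$, with acceptance probability $p^*$.
Then
\[
\log\frac1{p^*}\sim\frac{L-1}2\sum_{j:\lambda_j>\rho}\Big(\log\frac{\lambda_j}\rho-1+\frac\rho{\lambda_j}\Big),
\qquad
\cW(\phi^*)\sim\inf_{\phi:\;\E_0\phi\ge p^*}\cW(\phi)\sim\rho .
\]
The infimum is over all acceptance rules, including randomized and asymmetric ones.
\end{theorem}

\subsection{Polynomial Spectra and the $\mathcal L_2$-Discrepancy}

When the eigenvalues decay polynomially, the results can be expressed directly in terms of $p$.

\begin{corollary}\label{cor:poly}
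Fix $L\ge2$, $\beta>1$ and $\lambda_0>0$, and let $\kappa=O(1)$.
Suppose that $k=2\log(1/p)/(L-1)$ satisfies $k\to\infty$ and $k^\beta\log n/n\to0$.
Suppose also that $\lambda_j\le Cj^{-\beta}$ for all $j$ and $n$, and that $(xk)^\beta\lambda_{\lceil xk\rceil}\to\lambda_0$ for every $x>0$.
Let $a_p$ be the $p$-quantile of $M$, and let $\phi=1\{M\le a_p\}$.
Then
\[
\cW(\phi)\sim\lambda_0\Big\{\frac{(\beta-1)\pi}{\beta\sin(\pi/\beta)}\Big\}^\beta k^{-\beta},
\qquad
\inf_{\phi':\;\E_0\phi'\ge p}\cW(\phi')\sim\lambda_0\Big(\frac{\beta^2}{\beta+1}\Big)^\beta k^{-\beta}.
\]
The bound $na_p/(L-1)$ given by \eqref{eq:LK} is asymptotic to $k\,\cW(\phi)/(\beta-1)$.
\end{corollary}

Thus the design of Li and Kang has the optimal rate, which cannot be seen from \eqref{eq:LK}.

\medskip
\noindent{\bf Example 1.}
Take $L=2$, $z_i=i/N$, and the $\mathcal L_2$-discrepancy kernel $K(z,z')=1+\min(z,z')$ on $[0,1]$.
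The centered kernel matrix is $1/N$ times the pseudoinverse of the Laplacian of a path.
Hence $\lambda_j=\{2N\sin(\pi j/2N)\}^{-2}$ for $j<N$.
Corollary~\ref{cor:poly} applies with $\beta=2$ and $\lambda_0=\pi^{-2}$, and gives the three expressions in the Introduction.
The ratio of the worst-case risk to the minimax risk tends to $9\pi^2/64\approx1.39$.

\section{Conclusion}

Rerandomization based on a kernel discrepancy removes from the variance what kernel ridge regression would remove from the outcome function.
The threshold determines the ridge penalty, and the spectrum converts that penalty into an acceptance probability.
Shrinking the spectrum gives the asymptotically minimax rule.

The fixed-threshold results require a diverging effective dimension, so they do not cover a fixed $p$ or a kernel of fixed rank.
Theorem~\ref{thm:soft} has neither restriction.
Our results concern the law of the design and not the cost of drawing from it.
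For very small $p$, rejection sampling has to give way to other methods, such as that of Lu, Zhang and Zhu (2026).
Running times for kernel criteria and unequal group sizes are left for future work.

\section*{References}
{\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt\parsep=1pt}
\item Anderson, T. W. (1955). The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities. \emph{Proc. Amer. Math. Soc.} 6, 170--176.
\item Bahadur, R. R. and Ranga Rao, R. (1960). On deviations of the sample mean. \emph{Ann. Math. Statist.} 31, 1015--1027.
\item Branson, Z. and Shao, S. (2021). Ridge rerandomization. \emph{J. Statist. Plann. Inference} 211, 287--314.
\item Brascamp, H. J. and Lieb, E. H. (1976). On extensions of the Brunn--Minkowski and Pr\'ekopa--Leindler theorems. \emph{J. Funct. Anal.} 22, 366--389.
\item Cordero-Erausquin, D., Fradelizi, M. and Maurey, B. (2004). The (B) conjecture for the Gaussian measure of dilates of symmetric convex sets and related problems. \emph{J. Funct. Anal.} 214, 410--427.
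\item Cytrynbaum, M. (2026). The limits of experimental design: covariate balance beyond low dimension. arXiv:2608.18057.
\item Graham, S. W. and Vaaler, J. D. (1981). A class of extremal functions for the Fourier transform. \emph{Trans. Amer. Math. Soc.} 265, 283--302.
\item Guo, H., Spielman, D. A. and Zhang, X. (2026). Subgaussian vector balancing by an Ising model. arXiv:2610.18639.
\item Han, T. and Deng, K. (2026). Data-adaptive rerandomization for $2^K$ factorial designs. arXiv:2609.02078.
\item Harshaw, C. (2021). \emph{Algorithmic Advances for the Design and Analysis of Randomized Experiments}. PhD thesis, Yale University.
\item Harshaw, C., S\"avje, F., Spielman, D. A. and Zhang, P. (2024). Balancing covariates in randomized experiments with the Gram--Schmidt Walk design. \emph{J. Amer. Statist. Assoc.} 119, 2934--2946.
\item Hoberg, R. and Rothvoss, T. (2019). A Fourier-analytic approach for the discrepancy of random set systems. \emph{Proc. SODA 2019}.
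\item Joag-Dev, K. and Proschan, F. (1983). Negative association of random variables with applications. \emph{Ann. Statist.} 11, 286--295.
\item Kallus, N. (2018). Optimal a priori balance in the design of controlled experiments. \emph{J. R. Stat. Soc. B} 80, 85--112.
\item Kallus, N. (2021). On the optimality of randomization in experimental design. \emph{J. R. Stat. Soc. B} 83, 404--409.
\item Kuelbs, J., Li, W. V. and Linde, W. (1994). The Gaussian measure of shifted balls. \emph{Probab. Theory Related Fields} 98, 143--162.
\item Ledoux, M. and Talagrand, M. (1991). \emph{Probability in Banach Spaces}. Springer.
\item Li, X., Ding, P. and Rubin, D. B. (2018). Asymptotic theory of rerandomization in treatment-control experiments. \emph{Proc. Natl. Acad. Sci.} 115, 9157--9162.
\item Li, Y. and Kang, L. (2019). Kernel discrepancy-based rerandomization for controlled experiments. arXiv:1901.08984, revised version.
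\item Lu, J., Zhang, T. and Zhu, K. (2026). Fast rerandomization for balancing covariates in randomized experiments: a Metropolis--Hastings framework. arXiv:2602.07613.
\item Lu, X., Liu, T., Liu, H. and Ding, P. (2023). Design-based theory for cluster rerandomization. \emph{Biometrika} 110, 467--483.
\item Morgan, K. L. and Rubin, D. B. (2012). Rerandomization to improve covariate balance in experiments. \emph{Ann. Statist.} 40, 1263--1282.
\item Pinsker, M. S. (1980). Optimal filtering of square-integrable signals in Gaussian noise. \emph{Probl. Inf. Transm.} 16, 120--133.
\item Pr\'ekopa, A. (1973). On logarithmic concave measures and functions. \emph{Acta Sci. Math. (Szeged)} 34, 335--343.
\item Schindl, K. and Branson, Z. (2024). A unified framework for rerandomization using quadratic forms. arXiv:2403.12815.
\item Wang, Y. and Li, X. (2022). Rerandomization with diminishing covariate imbalance and diverging number of covariates. \emph{Ann. Statist.} 50, 3439--3465.
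\end{list}}

\newpage
\begin{center}{\Large\bf Supplementary Material}\end{center}

\section*{S1. Proofs and Derivations}

We use the following known facts.
In (F1)--(F3), the vector $u$ has an even density proportional to $e^{-\Phi}$ on a convex subset of $\R^m$, and $\nabla^2\Phi\succeq\Gamma^{-1}\succ0$.
\begin{itemize}
\item[(F1)] For smooth $g$, $\var g(u)\le\E[\nabla g^\top\Gamma\nabla g]$ (Brascamp and Lieb, 1976).
This inequality does not need evenness. Applying it to exponential tilts gives $\E e^{y^\top u}\le e^{y^\top\Gamma y/2}$ for all $y$.
\item[(F2)] If the support is $\R^m$ and $g$ is smooth with $\E\nabla g=0$, then $\var g(u)\le\frac12\E[\nabla g^\top\Gamma\nabla g]$ (Cordero-Erausquin, Fradelizi and Maurey, 2004, after a linear change of variables).
\item[(F3)] If the support is $\R^m$ and $\nabla^2\Phi$ is bounded, then $\E uu^\top\succeq(\E\nabla^2\Phi)^{-1}$. This is the Cram\'er--Rao inequality.
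\item[(F4)] Let a random vector satisfy $\E e^{y^\top u}\le e^{y^\top\Gamma y/2}$ for all $y$. If $\Lambda\succeq0$ and the eigenvalues of $\Lambda\Gamma$ are below $1$, then $\E e^{u^\top\Lambda u/2}\le\det(I-\Lambda\Gamma)^{-1/2}$. To see this, average over $y\sim N(0,\Lambda)$.
\item[(F5)] Marginals of log-concave functions are log-concave (Pr\'ekopa, 1973). If $\Psi$ is even and log-concave and $\gamma$ is a centered Gaussian law, then $\int\Psi(x+y)\,d\gamma(x)\le\int\Psi\,d\gamma$ for all $y$ (Anderson, 1955).
\item[(F6)] The function $e^y1\{y\le0\}$ lies between two continuous integrable functions that have compactly supported Fourier transforms and arbitrarily close integrals (Graham and Vaaler, 1981).
\end{itemize}

\subsection*{Lemma \ref{lem:loc} and Proof}

Write $u\in\R^m$ as $u=\theta\one+x$ with $x\in\one^\perp$, and let $\Pi$ be the projection onto $\one^\perp$.
For $0<r\le1/4$, put
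\[
\cD=\{u:|\theta|\le\pi/2\},\quad \cC=[-r,r]^m,\quad w(y)=\max(|\cos y|,\cos r),\quad W(u)=\prod_iw(u_i).
\]

\begin{lemma}\label{lem:loc}
There is a universal constant $C_0$ with the following property.
Let $m\ge2$, and let $\gamma$ be a nondegenerate centered Gaussian law on $\one^\perp$ whose coordinate variances are at most $b$, where $b\ge1/m$.
If $r^2\ge C_0b\log m$, then the law $\nu$ on $\cD$ proportional to $W(u)\,d\theta\,d\gamma(x)$ satisfies $\nu(\cC^c)\le m^{-40}$.
\end{lemma}

The proof combines a shift inequality as in Kuelbs, Li and Linde (1994) with the disjoint-translates argument behind the dual Sudakov inequality (Ledoux and Talagrand, 1991).

\begin{proof}
The function $\chi(y)=(\cos y-\cos r)1\{|y|\le r\}$ is even and log-concave, and
$w(y)=\cos r+\sum_{k\in\mathbb Z}\chi(y-\pi k)$.
Expanding the product $W$ writes $\nu$ as a mixture over subsets $S\subseteq\{1,\dots,m\}$.
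For $S=\emptyset$ the marginal law of $x$ is $\gamma$.
For other $S$, its density with respect to $\gamma$ is proportional to
\[
\sum_{k\in\mathbb Z^S/\mathbb Z\one}\Psi(x_S-\pi k),\qquad \Psi(y)=\int_\R\prod_{i\in S}\chi(\theta+y_i)\,d\theta .
\]
The function $\Psi$ is even, log-concave and invariant under adding multiples of $\one$.
It vanishes unless $\osc(y)=\max_iy_i-\min_iy_i$ is at most $2r$.

Let $\Gamma$ be the covariance of $\gamma$, and let $|x|_\gamma^2=x^\top\Gamma^{-1}x$ on $\one^\perp$.
Let $x^k$ minimize $|x|_\gamma$ over the nonempty closed convex set $\{x\in\one^\perp:\osc(x_S-\pi k)\le2r\}$.
On this set, $|x|_\gamma^2\ge|x-x^k|_\gamma^2+|x^k|_\gamma^2$.
Hence, by (F5),
\[
\int\Psi(x_S-\pi k)\,d\gamma\le e^{-|x^k|_\gamma^2/2}\int\Psi(x_S+x^k_S-\pi k)\,d\gamma\le e^{-|x^k|_\gamma^2/2}\int\Psi(x_S)\,d\gamma .
\]
For distinct classes $k$ and $k'$, we have $\|x^k-x^{k'}\|_\infty\ge(\pi-4r)/2>1$.
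So the translates $x^k+O$ of $O=\{x\in\one^\perp:\|x\|_\infty\le1/2\}$ are disjoint, and $x^0=0$.
By the symmetry of $O$ and Jensen's inequality, $\gamma(x^k+O)\ge e^{-|x^k|_\gamma^2/2}\gamma(O)$.
For large $C_0$ this gives
\[
\sum_{k\ne0}e^{-|x^k|_\gamma^2/2}\le\frac{\gamma(O^c)}{\gamma(O)}\le4me^{-1/(8b)} .
\]
For the term $k=0$, completing the square and using (F5) gives
$\int e^{y^\top x}\Psi(x_S)\,d\gamma\le e^{y^\top\Gamma y/2}\int\Psi(x_S)\,d\gamma$.
Therefore, in every component of the mixture and hence under $\nu$,
\[
\Pr(\|x\|_\infty>r/8)\le4me^{-1/(8b)}+2me^{-r^2/(128b)}\le m^{-41}.
\]

Now fix $x$ with $\|x\|_\infty\le r/8$.
Then $W\le\cos^m(3r/8)$ for $r/2\le|\theta|\le\pi/2$, and $W\ge\cos^m(r/4)$ for $|\theta|\le r/8$.
The conditional probability of $|\theta|\ge r/2$ is thus at most $(4\pi/r)e^{-5mr^2/128}$.
This is at most $m^{-41}$, because $r^2\ge C_0\log m/m$.
Adding the two bounds proves the lemma.
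\end{proof}

\subsection*{Lemma \ref{lem:two} and Proof}

Let $m$ be even.
In this subsection and the next, $\E_0$ refers to the uniform law of $\ve$ on $\{\pm1\}^m\cap\one^\perp$.
Let $A\succeq0$ be an $m\times m$ matrix with $A\one=0$, viewed as an operator on $\one^\perp$ with eigenvalues $\ell_j$.
Here $h_j=\ell_j/(1+\ell_j)$ and $d_k=d_k(A)=\sum_jh_j^k$.
For $f\in\one^\perp$, put
\begin{gather*}
Q=\tfrac12\ve^\top A\ve,\qquad U=f^\top\ve,\qquad R(A,f)=f^\top(I+A)^{-1}f,\\
Z(\tau)=\E_0e^{-\tau Q},\qquad \eta=\big(\max_iA_{ii}+1/m\big)\log m .
\end{gather*}
Let $\E_A$ refer to the law with density $e^{-Q}/Z(1)$.

\begin{lemma}\label{lem:two}
For each $s_0\ge1$ there are $c,C>0$, depending only on $s_0$, such that $\eta\le c$ implies the following.
\begin{itemize}
\item[(a)] $|\E_AU^2-R(A,f)|\le C\eta R(A,f)$.
\item[(b)] $\var_AQ\le d_2/2+C\eta(d_1+1)$.
\item[(c)] For $|s|\le s_0$, with $G(s)=e^{C\eta s^2d_1}\prod_j(1+s^2h_j^2)^{-1/4}$,
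\[
|\E_Ae^{-\ii sQ}|\le(1+C\eta)G(s),\qquad|\E_AU^2e^{-\ii sQ}|\le CR(A,f)G(s).
\]
\end{itemize}
\end{lemma}

\begin{proof}
A small $c$ forces $m$ to be large.
Adding $m^{-2}\Pi$ to $A$ shifts $Q$ by a constant, changes each $h_j$ by at most $m^{-2}$, and changes $R(A,f)$ by a factor $1+O(m^{-2})$.
So we may assume $m^{-2}\le\ell_j\le m$ for all $j$.
Set
\[
b=(1+s_0^2)\big(\max_iA_{ii}+1/m\big),\qquad r^2=C_0b\log m,\qquad\eta_0=\tan^2r\le C\eta .
\]

\emph{Reduction to a log-concave law.}
For a sign vector, $\one^\top\ve$ is even, so $1\{\one^\top\ve=0\}=\pi^{-1}\int_{-\pi/2}^{\pi/2}e^{\ii\theta\one^\top\ve}d\theta$.
Let $\gamma_{\tau A}$ be the $N(0,\tau A)$ density on $\one^\perp$, continued analytically to $\operatorname{Re}\tau>0$.
Then $e^{-\tau Q}=\int e^{\ii x^\top\ve}\gamma_{\tau A}(x)\,dx$.
Summing over all sign vectors gives, for a constant $c_m>0$,
\begin{equation}\label{eq:fourier}
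Z(\tau)=c_m\int_\cD\prod_i\cos(u_i)\,\gamma_{\tau A}(x)\,d\theta\,dx .
\end{equation}
Let $\mu$ be the signed measure given by the integrand at $\tau=1$, scaled to total mass one.

Let $\Phi_0$ be the even function with $\Phi_0(0)=0$ and $\Phi_0''(y)=\sec^2\min(|y|,r)$.
It equals $-\log\cos y$ on $[-r,r]$.
Let $\tilde\nu$ be the law on $\R^m$ proportional to $e^{-\sum_i\Phi_0(u_i)}\gamma_A(x)$.
With $A^+$ the pseudoinverse, the Hessian of its potential lies between $A^++I$ and $A^++(1+\eta_0)I$.
Put $H=A(I+A)^{-1}$.
The matrix $(A^++I)^{-1}=\one\one^\top/m+H$ has diagonal entries at most $b$.
So (F1) gives $\tilde\nu(\cC^c)\le m^{-40}$, enlarging $C_0$ if needed.

Let $\nu$ be the law in Lemma~\ref{lem:loc} for $\gamma_A$.
On $\cC$, the unnormalized densities of $\mu$, $\tilde\nu$ and $\nu$ coincide, and everywhere $|\prod_i\cos u_i|\le W(u)$.
Put $\xi=A^{-1/2}x$.
We have $\E e^{|\xi|^2/4}\le e^{Cm}$ under $\tilde\nu$ by (F4), and under $\nu$ because $e^{-m}\le W\le1$.
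Thus $\E|\xi|^8\le Cm^4$ under both laws.
The Cauchy--Schwarz inequality on $\cC^c$ now gives
\begin{equation}\label{eq:transfer}
|\E_\mu g-\E_{\tilde\nu}g|\le m^{-10}\qquad\text{whenever }|g|\le1+|\xi|^4 .
\end{equation}

\emph{Part (a).}
A standard normal vector $\xi$ satisfies $\E[(I-\xi\xi^\top)e^{\ii\xi^\top y}]=yy^\top e^{-|y|^2/2}$.
Taking $y=A^{1/2}\ve$ and summing as in \eqref{eq:fourier}, we obtain on $\one^\perp$
\[
A^{1/2}\,\E_A[\ve\ve^\top]\,A^{1/2}=I-\E_\mu\xi\xi^\top .
\]
By (F1) and (F3), $\{I+(1+\eta_0)A\}^{-1}\preceq\E_{\tilde\nu}\xi\xi^\top\preceq(I+A)^{-1}$.
Hence
\begin{equation}\label{eq:sandwich}
H\preceq I-\E_{\tilde\nu}\xi\xi^\top\preceq(1+\eta_0)H .
\end{equation}
Since $H\succeq I/(2m^2)$ on $\one^\perp$, the error from \eqref{eq:transfer} lies between $\pm2m^{-8}H$.
Multiplying by $A^{-1/2}$ on both sides proves (a).

\emph{Part (b).}
By \eqref{eq:fourier}, $Z(\tau)/Z(1)=\tau^{-(m-1)/2}\,\E_\mu e^{(1-1/\tau)|\xi|^2/2}$.
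Differentiating the logarithm twice at $\tau=1$ gives
\[
\var_AQ=\tfrac12(m-1)-\E_\mu|\xi|^2+\tfrac14\big\{\E_\mu|\xi|^4-(\E_\mu|\xi|^2)^2\big\}.
\]
Replacing $\mu$ by $\tilde\nu$ costs $O(m^{-9})$.
By (F2) and \eqref{eq:sandwich},
\[
\var_{\tilde\nu}|\xi|^2\le2\,\E_{\tilde\nu}[\xi^\top(I+A)^{-1}\xi]\le2\sum_j(1-h_j)^2,\qquad
\E_{\tilde\nu}|\xi|^2\ge\sum_j\{1-(1+\eta_0)h_j\}.
\]
Thus $\var_AQ\le d_2/2+\eta_0d_1+O(m^{-9})$.

\emph{Part (c), first bound.}
By conjugation we may take $s\ge0$.
Put $\tau=1+\ii s$ and
\[
\omega_j=\tau^{-1}+\ell_j,\qquad\vartheta_j=-\tfrac12\arg\omega_j\in[0,\tfrac12\arctan s],\qquad t_j=\tan\vartheta_j\le1 .
\]
Let $\mathsf T$ have eigenvalues $t_j$ in the eigenbasis of $A$, with $\mathsf T\one=0$.
In \eqref{eq:fourier}, replace $x$ by $(I+\ii\mathsf T)x$.
This rotation of contours is valid.
Indeed, the integral over $x$ is a finite sum of products of one-dimensional Gaussian integrals, and $\operatorname{Re}(e^{2\ii\vartheta}/\tau)>0$ for $0\le\vartheta\le\vartheta_j$.
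The cosines are now evaluated at $\zeta=u+\ii\mathsf Tx$.

For real $y$ and $y'$, using $w^{-2}\le1+\eta_0$,
\begin{equation}\label{eq:cos}
|\cos(y+\ii y')|^2=\cos^2y+\sinh^2y'\le w(y)^2(\cosh^2y')^{1+\eta_0}\le w(y)^2e^{(1+\eta_0)y'^2}.
\end{equation}
Also $|\sin(y+\ii y')|^2\le\cosh^2y'$, which is at most twice the right side.
So the rotated integrand, including the Jacobian, has modulus at most
\begin{equation}\label{eq:major}
\prod_j\Big(\frac{1+t_j^2}{|\tau|}\Big)^{1/2}W(u)\,e^{x^\top\Lambda x/2}\gamma_A(x),
\end{equation}
where $\Lambda$ is diagonal in the same basis, with eigenvalues
\[
\Lambda_j=\frac1{\ell_j}\Big\{1-\operatorname{Re}\frac{(1+\ii t_j)^2}\tau\Big\}+(1+\eta_0)t_j^2=\frac{(s-t_j)^2}{\ell_j(1+s^2)}+(1+\eta_0)t_j^2\ge0 .
\]
Our choice of angles gives $(1+\ii t_j)^2\omega_j=(1+t_j^2)|\omega_j|$.
Therefore
\begin{equation}\label{eq:Lam}
1-\ell_j\Lambda_j=(1+t_j^2)|\omega_j|-\ell_j-\eta_0\ell_jt_j^2\ge|\omega_j|-\ell_j\ge\frac1{1+s^2}.
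\end{equation}
Hence $e^{x^\top\Lambda x/2}\gamma_A(x)$ is proportional to a Gaussian density with covariance at most $(1+s^2)A$.
Lemma~\ref{lem:loc} then applies to the law $\nu_s$ on $\cD$ proportional to \eqref{eq:major}.

Let $\mathcal I$ be $c_m/Z(1)$ times the integral of \eqref{eq:major} over $\cD$, so that $|\E_Ae^{-\ii sQ}|\le\mathcal I$.
Restricting this integral, $Z(1)$, or the normalizing constant of $\tilde\nu$ to $\cC$ changes it by a factor $1+O(m^{-40})$.
By (F1) and (F4), $\E_{\tilde\nu}e^{x^\top\Lambda x/2}\le\prod_j(1-\Lambda_jh_j)^{-1/2}$.
Consequently,
\[
\mathcal I\le\{1+O(m^{-40})\}\prod_j\Big\{\frac{|\tau|(1-\Lambda_jh_j)}{1+t_j^2}\Big\}^{-1/2}.
\]
By the equality in \eqref{eq:Lam}, the $j$th expression in braces equals
\[
\frac{|1+\tau\ell_j|}{1+\ell_j}-\eta_0|\tau|h_j\sin^2\vartheta_j\ \ge\ (1+s^2h_j^2)^{1/2}-\tfrac14\eta_0|\tau|s^2h_j .
\]
It follows that $\mathcal I\le(1+C\eta)G(s)$.

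\emph{Part (c), second bound.}
Let $g=(I+A)^{-1}f$.
Then $U=g^\top\ve+g^\top A\ve$ and $R(A,f)=|g|^2+g^\top Ag$.
Completing the square in $\ve$ gives
\[
\E_0e^{zU-\tau Q}=c_m\int_\cD\exp\Big(\frac{z^2g^\top Ag}{2\tau}-\frac{\ii z\,g^\top u}\tau\Big)\prod_i\cos(u_i-\ii zg_i)\,\gamma_{\tau A}(x)\,d\theta\,dx .
\]
Differentiate twice at $z=0$ and rotate as before.
The result is the previous rotated integrand multiplied by
\[
\frac{g^\top Ag}\tau+\sum_ig_i^2\sec^2\zeta_i-Y(u)^2,\qquad Y(u)=\sum_ig_i\Big(\frac{\zeta_i}\tau-\tan\zeta_i\Big).
\]
On $\cC$ we have $|\sec\zeta_i|^2\le2$, the function $Y$ is odd, and $|\nabla Y|^2\le18|g|^2$.
The law $\nu_s(\cdot\mid\cC)$ is even, and its potential has Hessian at least $I$.
Applying (F1) to the real and imaginary parts gives $\E_{\nu_s}[|Y|^2\mid\cC]\le18|g|^2$.
So $\cC$ contributes at most $CR(A,f)\mathcal I$ to $|\E_AU^2e^{-\ii sQ}|$.

Off $\cC$, note that the terms $g_i^2\tan^2\zeta_i$ cancel in the multiplier.
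Each remaining tangent turns one cosine of the product into a sine.
By \eqref{eq:cos} and the bound on the sine, the integrand is at most $C|g|^2(m+|x|^2)$ times \eqref{eq:major}.
The argument used for $\nu$ gives $\E_{\nu_s}|x|^4\le Cm^4$.
By the Cauchy--Schwarz inequality, $\cC^c$ contributes at most $Cm^{-18}|g|^2\mathcal I$.
\end{proof}

\subsection*{Lemma \ref{lem:hard} and Proof}

\begin{lemma}\label{lem:hard}
Consider a sequence of matrices $A$ with $\eta\to0$, $d_2\to\infty$ and $d_1=O(d_2)$, and let $t\sim d_1/2$.
Then $\{Q\le t\}$ is eventually nonempty, and
$\E_0[U^2\mid Q\le t]=\{1+o(1)\}R(A,f)$ uniformly in $f\in\one^\perp$.
\end{lemma}

\begin{proof}
It suffices to treat an arbitrary sequence of vectors $f\ne0$.
Put $v^2=d_2/2$.
For fixed $s_0$, we eventually have $G(s)\le e^{-c's^2v^2}$ on $[-s_0,s_0]$ for some $c'>0$.
Also $G(y/v)\to e^{-y^2/2}$ for each real $y$.

Combine Lemma~\ref{lem:two}(c) with the inequality $|\E_Ae^{-\ii sQ}|^2\ge1-s^2\var_AQ$ at $s=y/v$.
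This gives $\liminf\var_AQ/v^2\ge(1-e^{-y^2})/y^2$.
Letting $y\to0$ and using part (b), we get $\var_AQ\sim v^2$.
The same argument applies to $\tau A$ for any real sequence $\tau\to1$.
Hence
\begin{equation}\label{eq:curv}
(\log Z)''(\tau)\sim v^2\quad\text{uniformly on any shrinking neighborhood of }1 .
\end{equation}
Part (a), applied to the eigenvectors of $A$, gives $\E_AQ\sim d_1/2$, so $t-\E_AQ=o(v^2)$.
By \eqref{eq:curv}, there is a sequence $\tau\to1$ with $-(\log Z)'(\tau)=t$.
Replacing $(A,t)$ by $(\tau A,\tau t)$ preserves the event and changes $R(A,f)$ by a factor $1+o(1)$.
So we may assume $\E_AQ=t$.

Now \eqref{eq:curv} gives $\E_Ae^{-y(Q-t)/v}\to e^{y^2/2}$ for every real $y$.
Let $\E'$ refer to the law with density $U^2/\E_AU^2$ relative to that of $\E_A$.
Under $\E'$ the same transform is multiplied by $\E_{(1+y/v)A}U^2/\E_AU^2$, which tends to one by part (a).
Thus $(Q-t)/v$ is asymptotically standard normal under both laws.

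Let $g$ be continuous and integrable, with Fourier transform $\hat g$ supported in some interval $[-s_0,s_0]$.
Under either law,
\[
v\,\E g(Q-t)=\frac1{2\pi}\int\hat g(y/v)\,\E e^{\ii y(Q-t)/v}\,dy\longrightarrow\frac1{\sqrt{2\pi}}\int g ,
\]
because part (c) dominates the integrand by $Ce^{-c'y^2}$.
By (F6), the limit also holds for $g_0(y)=e^y1\{y\le0\}$.
In particular the event is eventually nonempty, and
\[
\E_0[U^2\mid Q\le t]=\E_AU^2\cdot\frac{\E'g_0(Q-t)}{\E_Ag_0(Q-t)}\sim R(A,f).\qedhere
\]
\end{proof}

\subsection*{Proof of Theorem \ref{thm:soft}}

We return to $L$ groups and the notation of the main text.
Fix $q\ne q'$ and put $m=2n$.
Let $B$ be the union of the two groups, and let $\ve\in\{\pm1\}^B$ record which of them each unit joins.
Let $\cG$ be the $\sigma$-field generated by the assignment with these two labels merged.
Under complete randomization, $\ve$ is uniform on the balanced sign vectors given $\cG$.

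Let $K_B$ be the kernel matrix of the units in $B$, and put
\[
A_B=\frac{\Pi K_B\Pi}{m\rho},\qquad Q_{qq'}=\tfrac12\ve^\top A_B\ve=\frac{nD^2(F_q,F_{q'};K)}{4\rho},\qquad T=\frac{nM}{2\rho}=\frac2L\sum_{l<l'}Q_{ll'} .
\]
By the parallelogram law, $T-Q_{qq'}$ is $\cG$-measurable.
The diagonal entries of $A_B$ are at most $4\kappa^2/(m\rho)$, so $\eta\le2\delta$ for every $B$.

Let $R_B(f)$ be the loss \eqref{eq:ridge} with the average taken over $B$.
Solving this least squares problem gives $mR_B(f)=R(A_B,\Pi f_B)$.
Also $(n/2)\Delta_{qq'}(f)^2=(f_B^\top\ve)^2/m$.
Since $\phi_\rho=e^{-T}$, Lemma~\ref{lem:two}(a) with $s_0=1$ yields
\begin{equation}\label{eq:cond}
\frac n2\,\E_{\phi_\rho}[\Delta_{qq'}(f)^2\mid\cG]=\{1+O(\delta)\}R_B(f),
\end{equation}
with a universal implied constant.
It remains to average over $B$.

\begin{lemma}\label{lem:avg}
We always have $R_B(f)\le(L/2)R_\rho(f)$.
If $\phi$ is symmetric, then $\E_\phi R_B(f)\le R_\rho(f)$.
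If in addition $\cE_{ll'}(\phi,f)\le2R_\rho(f)$ for all $f$ and all pairs, then $\E_\phi R_B(f)\ge(1-C\delta)R_\rho(f)$ with a universal $C$.
\end{lemma}

\begin{proof}
Write the minimizer of \eqref{eq:ridge} as $c+\langle g,v_i\rangle$, with residuals $e_i$.
Let $\bar R_B$ be the value of the objective for $B$ at this point.
Then $R_B(f)\le\bar R_B\le(L/2)R_\rho(f)$.
Under a symmetric rule each unit lies in $B$ with probability $2/L$, so $\E_\phi\bar R_B=R_\rho(f)$.
This proves the first two claims.

The normal equations are $\sum_ie_i=0$ and $N^{-1}\sum_ie_iv_i=\rho g$.
Let $\bar e_B$ and $\bar v_B$ be averages over $B$, and let $g_B=m^{-1}\sum_{i\in B}e_iv_i-\rho g$.
Adding $c'+\langle g',v_i-\bar v_B\rangle$ to the fit changes the objective for $B$ by at least
\[
-2c'\bar e_B-2\langle g',g_B-\bar e_B\bar v_B\rangle+c'^2+\rho\|g'\|^2 .
\]
Therefore $R_B(f)\ge\bar R_B-\bar e_B^2-\|g_B-\bar e_B\bar v_B\|^2/\rho$.

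For real numbers $y_i$ with overall mean $\bar y$, we have
$\bar y_B-\bar y=(2L)^{-1}\sum_l\{\Delta_{ql}(y)+\Delta_{q'l}(y)\}$.
Convexity and the hypothesis give $\E_\phi(\bar y_B-\bar y)^2\le4(nN)^{-1}\sum_iy_i^2$.
Apply this to $e_i$ and to each coordinate of $e_iv_i$.
We get $\E_\phi\bar e_B^2\le4R_\rho(f)/n$ and $\E_\phi\|g_B\|^2\le4\kappa^2R_\rho(f)/n$.
Since $\|\bar v_B\|\le\kappa$, the last claim follows.
\end{proof}

By \eqref{eq:cond} and the second claim, $\cE_{qq'}(\phi_\rho,f)\le(1+C\delta)R_\rho(f)\le2R_\rho(f)$ for all $f$ and all pairs.
The third claim then gives the lower bound in Theorem~\ref{thm:soft}.\qed

\subsection*{Lemma \ref{lem:spec} and Proof}

\begin{lemma}\label{lem:spec}
Under Assumption~\ref{ass:spec}, let $B$ be a uniformly random set of $m$ units.
For each fixed $\epsilon>0$ there is $c_\epsilon>0$ such that, for large $n$,
\[
\Pr\Big\{\max_{k=1,2}|d_k(A_B)-d_k|>\epsilon d_1\Big\}\le\exp\{-c_\epsilon d_1\log(2n)/\delta\}.
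\]
\end{lemma}

\begin{proof}
We work in the span of the $v_i$.
Let $S_B=(m\rho)^{-1}\sum_{i\in B}v_i\otimes v_i$ and $H_B=S_B(I+S_B)^{-1}$.
The nonzero eigenvalues of $A_B$ are those of $S_B-\bar v_B\otimes\bar v_B/\rho$.
By interlacing, $|d_k(A_B)-\tr H_B^k|\le1=o(d_1)$.
Put
\begin{gather*}
\mathsf G=(I+\Sigma/\rho)^{-1},\qquad H=I-\mathsf G,\qquad w_i=\mathsf G^{1/2}v_i/\sqrt{m\rho},\\
y_i=1\{i\in B\}-2/L,\qquad\Theta=\sum_iy_i\,w_i\otimes w_i .
\end{gather*}
Then $d_k=\tr H^k$ and $I+\Theta=\mathsf G^{1/2}(I+S_B)\mathsf G^{1/2}$.
Thus $H_B-H=\mathsf G^{1/2}\Theta(I+\Theta)^{-1}\mathsf G^{1/2}$.

Split this operator as $Y_1+Y_2$, where $Y_1$ comes from the eigenvalues of $\Theta$ in $[-1/2,1/2]$.
Then $\|Y_1\|\le1$, $\|Y_1\|_F\le2\|\Theta\|_F$, and $|\tr Y_1-\tr\mathsf G\Theta|\le2\|\Theta\|_F^2$.
The operator $Y_2$ has rank at most $4\|\Theta\|_F^2$.
Its norm is at most $2$, because $\|H_B-H\|\le1$.
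Hence
\begin{equation}\label{eq:pert}
|\tr H_B-d_1|\le|\tr\mathsf G\Theta|+10\|\Theta\|_F^2,\qquad\big|\|H_B\|_F-d_2^{1/2}\big|\le6\|\Theta\|_F .
\end{equation}

The $y_i$ are negatively associated (Joag-Dev and Proschan, 1983).
So $\E e^{g^\top y}\le\prod_i\E e^{g_iy_i}$ when all $g_i$ have the same sign.
Splitting a general $g$ by sign, and using the Cauchy--Schwarz inequality and Hoeffding's lemma, gives $\E e^{g^\top y}\le e^{|g|^2/2}$.

Let $b=\kappa^2/(m\rho)\le\delta/\log(2n)$.
We have $\|w_i\|^2\le b$ and $\sum_iw_i\otimes w_i=(L/2)H$.
Now $\|\Theta\|_F^2$ is the quadratic form in $y$ with matrix $(\langle w_i,w_k\rangle^2)$.
This positive semidefinite matrix has row sums at most $Lb/2$ and trace at most $Lbd_1/2$.
By (F4), $\E\exp\{\|\Theta\|_F^2/(2Lb)\}\le e^{d_1/2}$.
Also $\tr\mathsf G\Theta$ is linear in $y$, and its squared coefficients sum to at most $Lbd_1/2$.
For any $\epsilon'>0$, therefore,
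\[
\Pr(\|\Theta\|_F^2>\epsilon'd_1)\le e^{d_1/2-\epsilon'd_1/(2Lb)},\qquad
\Pr(|\tr\mathsf G\Theta|>\epsilon'd_1)\le2e^{-\epsilon'^2d_1/(Lb)} .
\]
Taking $\epsilon'$ small in \eqref{eq:pert} proves the lemma.
\end{proof}

\subsection*{Proof of Theorem \ref{thm:hard}}

\begin{proof}
Let $t=na/(2\rho)\sim(L-1)d_1/2$, so that $\phi=1\{T\le t\}$.
Let $\cZ(\tau)=\E_0e^{-\tau T}$, and let $P_\tau$ be the law with density $e^{-\tau T}/\cZ(\tau)$.
This is the design of the rule $\phi_{\rho/\tau}$.
For $0<\tau\le2$, Theorem~\ref{thm:soft}, \eqref{eq:ridgeH} and \eqref{eq:M} give
\[
-(\log\cZ)'(\tau)=\E_{P_\tau}T=\{1+O(\delta)\}\frac{L-1}2\sum_j\frac{\lambda_j}{\rho+\tau\lambda_j}.
\]
Integrating over $(0,1]$, we obtain
\begin{equation}\label{eq:Z}
-\log\cZ(1)=\{1+O(\delta)\}\frac{L-1}2(J+d_1)\le Cd_1\log(2n).
\end{equation}
The inequality uses $\log(1+y)\le\{1+\log(1+y)\}\,y/(1+y)$ at $y=\lambda_j/\rho\le\kappa^2/\rho\le n$.

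\emph{Step 1: concentration under $P_1$.}
Fix $\epsilon\in(0,1)$.
Let $\mathcal A_\epsilon$ be the event that, for every pair of groups,
\[
\max_{k=1,2}|d_k(A_B)-d_k|\le\epsilon d_1\qquad\text{and}\qquad|Q_{qq'}-d_1/2|\le\epsilon d_1 .
\]
The density of $P_1$ is at most $1/\cZ(1)$.
By Lemma~\ref{lem:spec}, \eqref{eq:Z} and $\delta\to0$, the first condition eventually fails with $P_1$-probability at most $e^{-d_1}$.

Suppose that $B$ satisfies the first condition.
For $|\tau-1|\le1/2$, Lemma~\ref{lem:two}(a) gives
$\E_{\tau A_B}Q_{qq'}=\{1+O(\delta+|\tau-1|)\}d_1(A_B)/2$.
Integrating in $\tau$, we find for $|y|\le1/2$ that
\[
\log\E_{P_1}\big[e^{y\{Q_{qq'}-d_1(A_B)/2\}}\mid\cG\big]\le C(y^2+\delta|y|)d_1 .
\]
Chernoff's bound and a union bound over pairs now give, for some $c'_\epsilon>0$ and all large $n$,
\begin{equation}\label{eq:conc}
P_1(\mathcal A_\epsilon^c)\le e^{-c'_\epsilon d_1}.
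\end{equation}
On $\mathcal A_\epsilon$ we have $|T-(L-1)d_1/2|\le(L-1)\epsilon d_1$.

\emph{Step 2: the acceptance probability.}
Take $\tau=1+\epsilon$.
Assumption~\ref{ass:spec} also holds for $\rho/\tau$.
Step 1, applied at this value, shows that under $P_\tau$
\[
T=\frac{L-1}2\sum_j\frac{h_j}{1+\epsilon h_j}+o_P(d_1).
\]
The sum lies between $d_1-\epsilon d_2$ and $d_1-\epsilon d_2/2$.
Since $d_1=O(d_2)$, it follows that $P_\tau(t-L\epsilon d_1\le T\le t)\to1$.
By Jensen's inequality, $\cZ(\tau)\ge\cZ(1)e^{-\epsilon\E_{P_1}T}\ge\cZ(1)e^{-L\epsilon d_1}$.
Thus, for large $n$,
\[
\cZ(1)e^t\ \ge\ p=\cZ(\tau)\,\E_{P_\tau}\big[e^{\tau T}1\{T\le t\}\big]\ \ge\ \tfrac12\cZ(1)e^{t-3L\epsilon d_1}.
\]
As $\epsilon$ is arbitrary, $\Xi=\cZ(1)e^t/p$ satisfies $\log\Xi=o(d_1)$.
Since $J\ge d_2/2$, we have $d_1=O(J)$.
Then \eqref{eq:Z} gives $\log(1/p)\sim(L-1)J/2$.
Note also that the design of $\phi$ has density at most $\Xi$ with respect to $P_1$.

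\emph{Step 3: the variance.}
By \eqref{eq:conc}, $\Xi P_1(\mathcal A_\epsilon^c)\to0$ for each fixed $\epsilon$.
Let $\epsilon=\epsilon_n\to0$ so slowly that this remains true and $|t-(L-1)d_1/2|\le\epsilon d_1$.
Fix a pair, and let $t_\cG=t-(T-Q_{qq'})$.
Under $\phi$ and given $\cG$, the vector $\ve$ is uniform on the balanced sign vectors with $Q_{qq'}\le t_\cG$.
The $\cG$-measurable event
\[
\mathcal B=\Big\{\max_{k=1,2}|d_k(A_B)-d_k|\le\epsilon d_1,\quad|t_\cG-d_1/2|\le(L+1)\epsilon d_1\Big\}
\]
contains $\mathcal A_\epsilon$.
Every sequence of values $(A_B,t_\cG)$ taken from $\mathcal B$ satisfies the conditions of Lemma~\ref{lem:hard}.
Hence, uniformly on $\mathcal B$ and in $f$,
\[
\frac n2\,\E_\phi[\Delta_{qq'}(f)^2\mid\cG]=\{1+o(1)\}R_B(f).
\]
On the complement, the density bound, \eqref{eq:cond} and the first claim of Lemma~\ref{lem:avg} give
\[
\E_\phi\Big[\Big\{\frac n2\Delta_{qq'}(f)^2+R_B(f)\Big\}1_{\mathcal B^c}\Big]\le2L\,\Xi\,P_1(\mathcal B^c)R_\rho(f)=o(1)R_\rho(f).
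\]
So $\cE_{qq'}(\phi,f)=\{1+o(1)\}\E_\phi R_B(f)+o(1)R_\rho(f)$ uniformly in $f$.
The second claim of Lemma~\ref{lem:avg} gives the upper bound in \eqref{eq:main}.
That bound verifies the hypothesis of the third claim, which gives the lower bound.
\end{proof}

\subsection*{Proof of Theorem \ref{thm:minimax} and Corollary \ref{cor:poly}}

\begin{proof}[Proof of Theorem \ref{thm:minimax}]
The functions $(h_j^*)^{1/2}\psi_j$ with $\lambda_j>\rho$ form an orthonormal basis of the RKHS of $K^*$.
They are empirically uncorrelated, with variances $\lambda_j-\rho$.
Theorem~\ref{thm:hard} for $K^*$ gives the formula for $p^*$, and it gives $\cE_{qq'}(\phi^*,f)=\{1+o(1)\}R_\rho^*(f)$ uniformly in $f$.

For $f\in\ch$, use $g=\sum_jh_j^*\langle f,\psi_j\rangle_\ch\psi_j$ in the definition of $R^*_\rho$.
Then
\[
R_\rho^*(f)\le\sum_j\{\lambda_j(1-h_j^*)^2+\rho h_j^*\}\langle f,\psi_j\rangle_\ch^2=\sum_j\min(\lambda_j,\rho)\langle f,\psi_j\rangle_\ch^2\le\rho V(f)^2 .
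\]
Hence $\cW(\phi^*)\le\{1+o(1)\}\rho$.

For the lower bound, let $\phi$ have acceptance probability $p\ge p^*$, and let $a^*=(L-1)\rho d_1^*/n$.
As in the Neyman--Pearson lemma, $(\phi/p-\phi^*/p^*)(M^*-a^*)\ge0$ at every assignment.
So $\E_\phi M^*\ge\E_{\phi^*}M^*$.
By \eqref{eq:ridgeH}, \eqref{eq:M} and \eqref{eq:main} for $K^*$, we have $\E_{\phi^*}M^*\sim a^*$.
On the other hand, since $V(\psi_j)=1$,
\[
\E_\phi M^*=\frac1L\sum_{q<q'}\sum_jh_j^*\,\E_\phi\big[\Delta_{qq'}(\psi_j)^2\big]\le\frac{(L-1)d_1^*}n\,\cW(\phi).
\]
Thus $\cW(\phi)\ge\{1-o(1)\}\rho$, with an error term that does not depend on $\phi$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:poly}]
Fix $y>0$ and take $\rho=\lambda_0(yk)^{-\beta}$.
Then $\delta\to0$ and $\lambda_{\lceil xk\rceil}/\rho\to(y/x)^\beta$ for every $x>0$.
In particular, $h_1\to1$.
Put $I_\beta=\int_0^\infty(1+x^\beta)^{-1}dx=\pi/\{\beta\sin(\pi/\beta)\}$.
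The bound $\lambda_j\le Cj^{-\beta}$ justifies dominated convergence, which gives
\[
\frac{d_1}k\to yI_\beta,\qquad\frac Jk\to y(\beta-1)I_\beta,\qquad
\frac{J^*}k\to y\int_0^1(x^\beta-1-\beta\log x)\,dx=\frac{y\beta^2}{\beta+1}.
\]
In the same way $d_2/k$, $d_1^*/k$ and $d_2^*/k$ have finite positive limits.
So Assumption~\ref{ass:spec} holds for both kernels.

The threshold $a(y)=(L-1)\rho d_1/n$ satisfies $a(y)\sim(L-1)\lambda_0I_\beta(yk)^{1-\beta}/n$.
By Theorem~\ref{thm:hard}, its acceptance probability is $p^{\,y/y_0+o(1)}$, where $y_0=1/\{(\beta-1)I_\beta\}$.
For $y<y_0<y'$, we thus eventually have $a(y')\le a_p\le a(y)$.
Hence $a_p\sim a(y_0)$.
Corollary~\ref{cor:sharp} now gives $\cW(\phi)\sim\lambda_0(y_0k)^{-\beta}$.
The bound $na_p/(L-1)$ exceeds this by a factor asymptotic to $d_1\sim k/(\beta-1)$.

Finally, Theorem~\ref{thm:minimax} gives $p^*=p^{\,y/y_1+o(1)}$ with $y_1=(\beta+1)/\beta^2$.
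For $y<y_1$, the rule $\phi^*$ eventually has acceptance probability at least $p$.
For $y>y_1$, the lower bound of that theorem eventually applies to every rule with acceptance probability at least $p$.
Letting $y\to y_1$ from both sides shows that the infimum is asymptotic to $\lambda_0(y_1k)^{-\beta}$.
\end{proof}

\end{document}
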